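# Optimally Conditioned Non-Negative Bases for Hawkes–Laguerre Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares identification of a Hawkes process is exponentially ill-conditioned in the non-negative Erlang basis and uniformly well-conditioned in the sign-indefinite Laguerre basis, although both span the same single-pole model space. We determine how much of this gap is caused by non-negativity. For a fixed stable process, the best condition number of the asymptotic Gram matrix over all non-negative bases of the order-$P$ space is of order $\log P$. An optimal basis can be chosen so that its non-negative combinations approximate every non-negative impulse response in $L^1\cap L^2$ as $P\to\infty$. With only $m\le P$ non-negative functions from this space, the optimum is of order $1+\log(P/(P-m+1))$. For nested non-negative bases, whose first $j$ elements span the order-$j$ space for every $j$, the optimum is of order $P$ and is attained by explicit squares of Laguerre polynomials.

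## I. Introduction

The Hawkes process [1] describes event streams in which each event raises the rate of later ones. Its Hawkes impulse response (HIR) is often estimated as a combination of prescribed causal functions. Non-negative functions are convenient for this purpose. Non-negative weights then give a valid intensity, and each component has the branching interpretation used by expectation-maximization [2].

Rong and Nair [3] raise two objections to this practice. For the Erlang basis of order $P$, the condition number of the asymptotic least-squares (LS) Gram matrix is at least a constant times $4^P$. In addition, non-negative weights exclude many valid HIRs. Extending Wahlberg's analysis [4], they prove an order-independent bound for the orthonormal Laguerre basis, and they restore positivity by semidefinite programming. This leaves open whether a different non-negative basis of the same space could meet both objections.

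The closest results that we know concern infinite systems. The space $L^2$ has no non-negative Riesz basis [5], [6] or frame [7], although non-negative Schauder bases exist in $L^1$ [8] and $L^2$ [9], even with basis constant near one [10]. These theorems give no rate, and they do not apply to bases chosen separately for each $P$. Histogram bases, for instance, are non-negative and orthogonal at every order. The optimality of the Bernstein basis among non-negative polynomial bases [11] concerns pointwise evaluation rather than Gram matrices.

We make three contributions. (i) Every non-negative basis of the Laguerre model space has condition number at least of order $\log P$, so the order-independent bound of [3] cannot be extended to such bases. (ii) We construct a non-negative basis that attains this order and whose non-negative weights are asymptotically unrestrictive. We also find the optimal order when some regressors may be discarded. (iii) For nested non-negative bases, the class to which the Erlang basis belongs, the optimal order is $P$.

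Section II collects preliminaries. Section III gives the lower bound, Section IV the matching construction, and Section V the results for nested bases. Section VI concludes, and the proofs are in the Appendix.

## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,\infty)$, and $\|\cdot\|$ for the $L^2$, Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

### A. Hawkes Processes

The counting process $N$ has intensity $\lambda_0(t)=c_0+\int_{-\infty}^{t-}\phi_0(t-u)\,dN_u$, with $c_0>0$ and $\phi_0\ge0$. We keep the assumptions of [3].

**A1.** $N$ is stationary, with branching ratio $\Gamma=\int\phi_0<1$ and rate $\Lambda=c_0/(1-\Gamma)$.

**A2.** $\phi_0\in L^1\cap L^\infty$ and $\int t\phi_0(t)\,dt<\infty$.

For a vector $q$ of linearly independent functions from the model space below, the centered empirical Gram matrix converges almost surely, as the observation time grows, to [3, Lemma 2]

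$$R_*^q=\frac1{2\pi}\int_{\mathbb R}\bar q(\mathrm i\omega)\,\bar C(\omega)\,\bar q(-\mathrm i\omega)^\top d\omega .$$

Here $\bar q$ is the Laplace transform, and $\bar C(\omega)=\Lambda|1-\bar\phi_0(\mathrm i\omega)|^{-2}$ lies between $\Lambda(1+\Gamma)^{-2}$ and $\Lambda(1-\Gamma)^{-2}$.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\int_0^\infty qq^\top dt$, and put $\kappa(q)=\lambda_+/\lambda_-$. Parseval's theorem gives

$$\theta^{-1}\kappa(q)\le\operatorname{cond}(R_*^q)\le\theta\,\kappa(q),\qquad \theta=\Big(\frac{1+\Gamma}{1-\Gamma}\Big)^2. \tag{2.1}$$

It therefore suffices to study $\kappa(q)$, which does not depend on the process.

### B. Laguerre Bases

Fix $\beta>0$. Let $L_j^{(\sigma)}$ be the generalized Laguerre polynomials [12]. The functions $h_j(t)=\sqrt{2\beta}(-1)^jL_j^{(0)}(2\beta t)e^{-\beta t}$, $0\le j<P$, form an orthonormal basis of

$$V_P=\{e^{-\beta t}p(t):\deg p<P\}.$$

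The Erlang densities $g_j(t)=\beta e^{-\beta t}(\beta t)^j/j!$, $0\le j<P$, span the same space. Any regressors built from $V_P$ are thus linear outputs of the $P$-state filter used in [3].

Put $w_k=4^{-k}\binom{2k}{k}$. Then $\sum_k w_kz^k=(1-z)^{-1/2}$, and Wallis' inequalities read

$$\pi(k+\tfrac14)\le w_k^{-2}\le\pi(k+\tfrac12). \tag{2.2}$$

We use the following known facts.

**Lemma 1.** Let $\beta=\frac12$, $K(t,s)=\sum_{j<P}h_j(t)h_j(s)$, and $\rho(u)=\sum_{k<P}(2k+1)\mathsf P_k(2u-1)^2$, where $\mathsf P_k$ is the Legendre polynomial.

(a) (Christoffel–Darboux [12].)
$$(t-s)K(t,s)=P[h_P(t)h_{P-1}(s)-h_{P-1}(t)h_P(s)].$$

(b) (Forrester [13, Theorem 1.1], with $a=0$ and $\rho(u)=\rho(1-u)$.)
$$\tau(\omega):=P-\iint e^{\mathrm i\omega(t-s)}K(t,s)^2\,dt\,ds=\int_0^{\omega^2/(1+\omega^2)}\rho(u)\,du .$$

(c) We have $\mathsf P_k(\cos\vartheta)=\sum_{i=0}^kw_iw_{k-i}e^{\mathrm i(k-2i)\vartheta}$ [12]. The Christoffel function estimate [14] gives $\rho(u)\ge c\,(\sqrt u/P+P^{-2})^{-1}$ on $[0,1]$.

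(d) (Howell's identity [15, 8.976].) For $\sigma>-1$, with rising factorials $(x)_k$ and $\gamma_k=(1/2)_k/(\sigma+1)_k$,
$$\frac{n!}{(\sigma+1)_n}L_n^{(\sigma)}(t/2)^2=\sum_{k=0}^nw_{n-k}\gamma_kL_{2k}^{(2\sigma)}(t).$$

## III. A Lower Bound for Non-Negative Bases

The first result covers all choices of non-negative functions in $V_P$, and in particular all normalizations.

**Theorem 1.** Let $q$ consist of $m$ linearly independent non-negative functions in $V_P$, $1\le m\le P$. Then

$$\kappa(q)\ge c\Big(1+\ln\frac P{P-m+1}\Big).$$

If $m=P$, then $\kappa(q)\ge\frac2{\pi^2}\ln P$.

By (2.1), no sequence of non-negative bases of $V_P$ has uniformly well-conditioned asymptotic Gram matrices, even if it is designed with knowledge of $\phi_0$. Uniform conditioning requires giving up a fixed fraction of the $P$ dimensions.

The proof tests the basis against the kernel $|t-s|K(t,s)$. Its quadratic form is positive semidefinite on $V_P$, with trace of order $P\log P$. On non-negative functions, however, it is dominated by a form of rank two and trace $O(P)$.

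## IV. An Optimally Conditioned Non-Negative Basis

### A. Conditioning and Approximation

The lower bound is attained, up to an absolute constant, for every $m$ and $P$.

**Theorem 2.** (a) For all $1\le m\le P$, there is a vector $q$ of $m$ linearly independent non-negative functions in $V_P$ with

$$\kappa(q)\le C\Big(1+\ln\frac P{P-m+1}\Big).$$

(b) For $m=P$, these bases $q^{(P)}$ can be chosen, depending only on $P$ and $\beta$, so that for every non-negative $\phi\in L^1\cap L^2$,

$$\lim_{P\to\infty}\ \min_{\alpha\ge0}\Big(\|\alpha^\top q^{(P)}-\phi\|_{L^1}+\|\alpha^\top q^{(P)}-\phi\|\Big)=0 .$$

The construction writes $V_P$, for even $P$, as a nearly flat positive weight times a space of rational functions. The weight comes from Totik's centroid discretization of an equilibrium measure [16]. Half of the basis consists of weighted Poisson kernels, which are already positive. The other half consists of discrete Hilbert transforms of Haar functions, each with a positive correction. Adding positive corrections to Haar functions is also the idea behind [8]. Here each transform can be negative only on the support of its Haar function, so each of the $O(\log P)$ scales adds only a bounded amount to the condition number.

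### B. Positive and Stable LS with Affine Constraints

Up to an additive constant, the asymptotic centered LS objective is

$$J_*^q(\alpha)=\frac1{4\pi}\int_{\mathbb R}|\alpha^\top\bar q(\mathrm i\omega)-\bar\phi_0(\mathrm i\omega)|^2\,\bar C(\omega)\,d\omega .$$

**Corollary 2.1.** Assume A1 and A2, and let $q=q^{(P)}$. Let $\alpha_*$ minimize $J_*^q$ subject to $\alpha\ge0$ and $\alpha^\top\int q\le1-1/P$. Then the HIR $\alpha_*^\top q$ is non-negative and stable, and it converges to $\phi_0$ in $L^2$ as $P\to\infty$ with $\beta$ fixed.

The Erlang basis lacks this property. Non-negative Erlang weights make $e^{\beta t}\phi(t)$ non-decreasing, and this restriction survives $L^2$ limits. It excludes, for example, every positive multiple of $e^{-2\beta t}$.

## V. Nested Non-Negative Bases

The basis in Theorem 2 is rebuilt when $P$ changes. Call a basis $q_0,\dots,q_{P-1}$ of $V_P$ *nested* if $q_j\in V_{j+1}$ for every $j$. The Erlang and Laguerre bases are both nested.

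**Theorem 3.** (a) Every nested non-negative basis of $V_P$ has $\kappa(q)\ge\pi P/4$.

(b) Define

$$q_{2n}(t)=\frac{e^{-\beta t}}{w_n}\,L_n^{(-1/8)}(\beta t)^2\quad(n\ge0),\qquad
q_{2n-1}(t)=\frac{\beta t\,e^{-\beta t}}{(n-\frac18)w_n}\,L_{n-1}^{(7/8)}(\beta t)^2\quad(n\ge1).$$

For every $P$, the functions $q_0,\dots,q_{P-1}$ form a nested non-negative basis of $V_P$ with $\kappa(q)\le CP$.

Thus one closed-form sequence reduces the exponential growth of the Erlang condition number to linear growth, and no nested non-negative basis has a smaller order.

## VI. Conclusions and Future Work

For a fixed process satisfying A1 and A2, the asymptotic Gram matrices compare as follows.

| Basis of $V_P$ | Condition number |
|---|---|
| Erlang [3] | $\Omega(4^P)$ |
| Best nested non-negative | $\Theta(P)$ |
| Best non-negative | $\Theta(\log P)$ |
| Orthonormal Laguerre [3] | $\Theta(1)$ |

Sign changes are necessary for the order-independent bound of [3], but they gain only a logarithmic factor. We have not optimized the constants in the upper bounds or tested the bases numerically, and the bases are not normalized to unit mass. The sharp constants, the optimum under unit mass, and finite-sample behavior remain to be determined.

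## Appendix: Proofs

Rescaling time leaves $\kappa$ and the approximation property unchanged, so we take $\beta=\frac12$. We repeatedly use that the operator $f\mapsto\sum_j\langle f,q_j\rangle q_j$ has the same non-zero eigenvalues as $\int qq^\top$. In particular,

$$\sum_j\langle f,q_j\rangle^2\le\lambda_+\|f\|^2\qquad(f\in L^2). \tag{A.1}$$

### Proof of Theorem 1

Put $r=P-m$, and let $\Pi$ be the orthogonal projection with kernel $K$. For real $f\in V_P$, define

$$B_\omega(f)=\|(I-\Pi)(e^{\mathrm i\omega t}f)\|^2=\iint\big(1-\cos\omega(t-s)\big)K(t,s)f(t)f(s)\,dt\,ds .$$

This quadratic form satisfies $0\le B_\omega(f)\le\|f\|^2$ and has trace $\tau(\omega)$ on $V_P$. Its trace on the span of $q$, which has codimension $r$, is therefore at least $(\tau(\omega)-r)_+$. Hence

$$\sum_jB_\omega(q_j)\ge\lambda_-(\tau(\omega)-r)_+ .$$

Since $\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega=\pi|x|/2$, Lemma 1(a) gives, for $f\ge0$,

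$$\int_0^\infty B_\omega(f)\frac{d\omega}{\omega^2}=\frac\pi2\iint|t-s|K(t,s)f(t)f(s)\,dt\,ds\le\pi P\,\langle f,|h_P|\rangle\langle f,|h_{P-1}|\rangle .$$

Sum over $f=q_j$. By Cauchy–Schwarz and (A.1), the right sides add up to at most $\pi P\lambda_+$. Thus

$$\kappa(q)\ge\frac1{\pi P}\int_0^\infty(\tau(\omega)-r)_+\frac{d\omega}{\omega^2}. \tag{A.2}$$

For $1/P\le\omega\le1$, Lemma 1(b),(c) give $\tau(\omega)\ge\int_0^{\omega^2/2}\rho\ge c_1P\omega$, with an absolute $c_1\in(0,1]$. Put $\omega_0=2(r+1)/(c_1P)$. If $\omega_0<1$, then $\tau(\omega)-r\ge c_1P\omega/2$ on $[\omega_0,1]$, so

$$\kappa(q)\ge\frac{c_1}{2\pi}\ln\frac{c_1P}{2(r+1)}.$$

This is trivial if $\omega_0\ge1$. Together with $\kappa(q)\ge1$, it proves the first claim.

For $r=0$, use Fubini's theorem in (A.2), the symmetry of $\rho$, and Lemma 1(c):

$$\kappa(q)\ge\frac1{\pi P}\int_0^1\rho(u)\sqrt{\frac{1-u}u}\,du=\frac1{2\pi P}\int_0^1\frac{\rho(u)\,du}{\sqrt{u(1-u)}}=\frac1{2P}\sum_{k<P}(2k+1)\sum_{i=0}^kw_i^2w_{k-i}^2 .$$

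By (2.2) and partial fractions,

$$(2k+1)\sum_{i=0}^kw_i^2w_{k-i}^2\ge\frac4{\pi^2}\sum_{i=0}^k\frac{k+\frac12}{(k+1)(i+\frac12)}.$$

In the last sum, the term $i=0$ equals $2-\frac1{k+1}$, and each other term is at least $\frac1{i+1}$. The sum is therefore at least $1+\sum_{l=1}^k1/l\ge1+\ln(k+1)$. Finally, $P+\ln P!\ge P\ln P$. $\square$

### Proof of Theorem 2

The case $P=1$ is trivial. Let $n=\lfloor P/2\rfloor\ge1$ and $\nu=8n$.

**Step 1: A partition.** The Marchenko–Pastur measure $d\mu=\frac1{2\pi}\sqrt{(\nu-y)/y}\,dy$ on $[0,\nu]$ has mass $2n$. Its potential is classical [17]: for $t\ge0$,

$$\int\ln|t-y|\,d\mu(y)=\frac t2+\ell-\frac12\int_\nu^{\max(t,\nu)}\sqrt{1-\nu/y}\,dy,\qquad \ell=2n(\ln2n-1). \tag{A.3}$$

Split $[0,\nu]$ into consecutive closed intervals $I_1,\dots,I_n$, each of $\mu$-mass $2$. Let $d_k$ be the length of $I_k$ and $y_k$ its $\mu$-centroid.

Define $\psi$ by $\mu([0,\nu\psi(v)])=2nv$. The endpoint behavior of the density gives $\psi(v)\asymp v^2$ and $1-\psi(v)\asymp(1-v)^{2/3}$. Hence $\psi'=\frac\pi2\sqrt{\psi/(1-\psi)}\asymp v(1-v)^{-1/3}$, and

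$$d_k=\nu\int_{(k-1)/n}^{k/n}\psi'\asymp\frac kn\Big(\frac n{n+1-k}\Big)^{1/3}.$$

The lengths increase with $k$, and neighboring lengths are comparable. Each half of the integration range contributes a comparable amount. So the $\mu$-median of $I_k$, and hence its centroid, is at distance at least $cd_k$ from both ends. Fix an absolute $\delta\in(0,\frac12]$ with

$$[y_k-\delta d_k,\ y_k+\delta d_k]\subset I_k .$$

We claim that

$$|t-y_k|\ge c\max(d_j,d_k)\,|j-k|^{2/3}\qquad(t\in I_j,\ j\ne k). \tag{A.4}$$

Since neighbors are comparable, $|t-y_k|$ is at least $c$ times the total length of the cells from $I_j$ to $I_k$ inclusive. Put $l=\max(j,k)$ and $p=|j-k|$. There are at least $p/2$ indices $i\in[l-p/2,l]$. Each has $i\ge l/2$ and $n+1-i\le(1+p)(n+1-l)$, so $d_i\ge cd_lp^{-1/3}$. This proves (A.4). The bound also holds for $t>\nu$ with $j=n$.

**Step 2: A stable rational system.** For $0<\varepsilon\le\delta$, put $z_k=y_k+\mathrm i\varepsilon d_k$ and

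$$X_k(t)=\frac{t-y_k}{|t-z_k|^2},\qquad Y_k(t)=\frac{\varepsilon d_k}{|t-z_k|^2}.$$

For $a,b\in\mathbb R^n$ and $\zeta=b-\mathrm ia$, define

$$Q_{a,b}(t)=\sum_k\sqrt{d_k}\,\big(a_kY_k(t)+b_kX_k(t)\big)=\operatorname{Re}\sum_k\frac{\zeta_k\sqrt{d_k}}{t-z_k}.$$

The Montgomery–Vaughan inequality [18] states that, for distinct reals $y_k$ and $\Delta_k=\min_{j\ne k}|y_j-y_k|$, the matrix with zero diagonal and entries $\sqrt{\Delta_j\Delta_k}/(y_j-y_k)$ has norm at most $3\pi/2$. Here $\Delta_k\ge\delta d_k$, so the matrix $\sqrt{d_jd_k}/(y_j-y_k)$ has norm at most $C$. For $t\in I_j$ and $k\ne j$, (A.4) gives

$$\sqrt{d_jd_k}\,\Big|\frac1{t-z_k}-\frac1{y_j-y_k}\Big|\le\frac{\sqrt{d_jd_k}\,(d_j+d_k)}{|t-y_k|\,|y_j-y_k|}\le C|j-k|^{-4/3}.$$

The last sequence is summable, so convolution with it is bounded on $\ell^2$. Consequently, the numbers

$$\eta_j=\sup_{t\in I_j}\Big|\sum_{k\ne j}\frac{\zeta_k\sqrt{d_jd_k}}{t-z_k}\Big|$$

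satisfy $\|\eta\|\le C_1\|\zeta\|$, with $C_1$ independent of $n$ and $\varepsilon$.

On $I_j$, the terms $k\ne j$ of $Q_{a,b}$ together have $L^2$ norm at most $\eta_j$. The square of the term $k=j$, integrated over $|t-y_j|\le\varepsilon d_j$, equals

$$\varepsilon^{-1}\big[(\tfrac\pi4+\tfrac12)a_j^2+(\tfrac\pi4-\tfrac12)b_j^2\big]\ge\frac{|\zeta_j|^2}{4\varepsilon}.$$

Hence $\|Q_{a,b}\|_{L^2[0,\nu]}\ge(\frac1{2\sqrt\varepsilon}-C_1)\|\zeta\|$. We now fix an absolute $\varepsilon$ that makes this factor at least one. Since $\sqrt{d_j}\sup_{I_j}|Q_{a,b}|\le|\zeta_j|/\varepsilon+\eta_j$, we obtain

$$\|\zeta\|^2\le\int_0^\nu Q_{a,b}^2\le\sum_jd_j\sup_{I_j}Q_{a,b}^2\le C\|\zeta\|^2. \tag{A.5}$$

For $t>\nu$ and $y\in I_k$, we have $t-y\le C|t-z_k|$. Thus $|Q_{a,b}(t)|\le C\int_0^\nu\xi(y)(t-y)^{-1}dy$, where $\xi=\sum_k|\zeta_k|d_k^{-1/2}\mathbf 1_{I_k}$ has norm $\|\zeta\|$. Hilbert's integral inequality gives

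$$\|Q_{a,b}\|_{L^2[\nu,\infty)}\le C\|\zeta\|. \tag{A.6}$$

**Step 3: A flat weight.** Define

$$W(t)=e^{-t/2-\ell}\prod_{k=1}^n|t-z_k|^2,\qquad E_k(t)=\ln|t-z_k|^2-\int_{I_k}\ln|t-y|\,d\mu(y).$$

Suppose first that $|t-y_k|>2d_k$, and expand $\ln|t-y|$ about $y=y_k$. The linear term integrates to zero because $y_k$ is the centroid. Hence $|E_k(t)|\le Cd_k^2/(t-y_k)^2$.

If $|t-y_k|\le2d_k$, write

$$E_k(t)=\ln\frac{|t-z_k|^2}{d_k^2}-\int_{I_k}\ln\frac{|t-y|}{d_k}\,d\mu(y).$$

The density of $\mu$ at $y=\nu\psi(v)$ is $1/(4\psi'(v))$. It is at most $C/d_k$ on $I_k$ for $k\ge2$, and at most $C(d_1y)^{-1/2}$ on $I_1$. Both terms are therefore bounded.

With (A.4), these two cases give

$$|E_k(t)|+d_kY_k(t)\le C(1+|j-k|)^{-4/3} \tag{A.7}$$

for $t\in I_j$, and for $t>\nu$ with $j=n$. Summing over $k$ and using (A.3),

$$W\asymp1\ \text{on }[0,\nu],\qquad W\le C\ \text{on }[0,\infty),\qquad\|W\|^2\le C\nu. \tag{A.8}$$

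For the last bound, note that $W(t)\le Ce^{-c(t-2\nu)}$ when $t\ge2\nu$.

Each $WQ_{a,b}$ belongs to $V_{2n}$. By (A.5), (A.6) and (A.8),

$$\|WQ_{a,b}\|^2\asymp\|a\|^2+\|b\|^2. \tag{A.9}$$

**Step 4: Non-negative Haar elements.** Split $\{1,\dots,n\}$ into two consecutive blocks whose sizes differ by at most one, and repeat until only singletons remain. Write $I_J=\bigcup_{k\in J}I_k$. If a block $J$ has left and right halves $J_-$ and $J_+$, let $b^J$ be the unit vector that is a positive multiple of

$$k\mapsto\sqrt{d_k}\,\Big(\frac{\mathbf 1_{J_+}(k)}{|I_{J_+}|}-\frac{\mathbf 1_{J_-}(k)}{|I_{J_-}|}\Big).$$

The vectors from the $l$-th round of splitting form level $l$, for $1\le l\le\lceil\log_2n\rceil$. Level $0$ consists of the vector $(\sqrt{d_k/\nu})_k$, which we index by an extra copy of the full block. These $n$ vectors are orthonormal. Levels $0,\dots,l$ contain at most $2^l$ of them, and the blocks within one level are disjoint.

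The key observation is that

$$Q_{0,b^J}(t)\ge0\qquad\text{for }t\in[0,\infty)\setminus I_J. \tag{A.10}$$

To see this, let $t\notin I_k$. Then $X_k(t)=1/(t-\tilde y_k)$, where $\tilde y_k=y_k-\varepsilon^2d_k^2/(t-y_k)$. Since $|t-y_k|\ge\delta d_k$ and $\varepsilon\le\delta$, we have $\tilde y_k\in I_k$. For $t\notin I_J$, the function $y\mapsto1/(t-y)$ increases on $I_J$, so $X_k(t)$ is non-decreasing in $k\in J$. Now $Q_{0,b^J}(t)$ is a positive multiple of a weighted average of $X_k(t)$ over $J_+$ minus one over $J_-$, and (A.10) follows. At level $0$, we have $t>\nu$ and every $X_k(t)$ is positive.

Define $a^J$ by

$$a_k^J=\frac2\varepsilon\sqrt{d_k}\,\sup_{I_k}|Q_{0,b^J}|\quad(k\in J),\qquad a^J_k=0\quad(k\notin J).$$

We have $Y_k>0$ everywhere and $Y_k\ge\varepsilon/(2d_k)$ on $I_k$. Together with (A.10), this gives $Q_{a^J,b^J}\ge0$ on $[0,\infty)$. By (A.5), $\|a^J\|\le C$.

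**Step 5: Proof of (a).** Let $r=P-m$. If $r=0$, keep all levels. Otherwise discard levels $0,\dots,\lfloor\log_2r\rfloor$, which removes at most $r$ vectors. Let $D$ be the number of remaining levels, or $1$ if none remain. In all cases $D\le2+\log_2(P/(r+1))$.

With $e_k$ the coordinate vectors, take the non-negative functions

$$\sqrt D\,WQ_{e_k,0}\quad(1\le k\le n),\qquad WQ_{a^J,b^J}\quad(J\text{ retained}). \tag{A.11}$$

Let $A$ and $B$ have the retained $a^J$ and $b^J$ as columns. Then $B^\top B=I$. Within a level, the columns of $A$ have disjoint supports and bounded norms, so $\|A\|^2\le CD$.

The combination of (A.11) with coefficients $(u,v)$ is $f=WQ_{a,b}$, where

$$a=\sqrt D\,u+Av,\qquad b=Bv.$$

Thus $\|(a,b)\|\le C\sqrt D\,\|(u,v)\|$. Conversely, $\|v\|=\|b\|$ and $\|u\|\le\|a\|+C\|b\|$. By (A.9),

$$c\|(u,v)\|^2\le\|f\|^2\le CD\|(u,v)\|^2. \tag{A.12}$$

If $P=2n+1$, append $f_0=W/\sqrt\nu\in V_P$. It is positive and has norm at most $C$. Comparing leading coefficients and using Stirling's inequality,

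$$\langle f_0,h_{2n}\rangle=\frac{(2n)!\,e^{-\ell}}{\sqrt{8n}}\ge\sqrt{\pi/2}>1 .$$

For $f\in V_{2n}$ and real $x$, it follows that $|x|\le\|f+xf_0\|$, and then $\|f\|\le C\|f+xf_0\|$. So (A.12) holds for the enlarged family, with new constants.

We now have at least $m$ independent non-negative functions with $\kappa\le CD$. Deleting surplus functions cannot increase $\kappa$. This proves (a).

**Step 6: Proof of (b).** By density, we may assume that $\phi\ge0$ is continuous and supported in some $[0,M]$. Put

$$f_n(t)=W(t)\sum_kd_k\phi(y_k)Y_k(t).$$

This is a non-negative combination of the first $n$ functions in (A.11). We show that $f_n\to2\pi\sinh(2\pi\varepsilon)\,\phi$ in $L^1$ and $L^2$.

Fix $t>0$ and let $t\in I_j$, where $j=j(n)$. By Step 1, $j\asymp\sqrt{nt}$ for large $n$. For each fixed integer $i$, the cell $I_{j+i}$ therefore exists eventually and shrinks to $t$. On any fixed number of these cells, the density of $\mu$ is constant up to a factor $1+o(1)$. Hence $d_{j+i}/d_j\to1$ and $(y_{j+i}-y_j)/d_j\to i$, and the centroids are asymptotically midpoints.

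Consider any subsequence along which $(t-y_j)/d_j$ converges, say to $u$. By (A.7), we may pass to the limit term by term:

$$\sum_kd_k\phi(y_k)Y_k(t)\to\phi(t)\sum_{i\in\mathbb Z}\frac\varepsilon{(u-i)^2+\varepsilon^2}=\frac{\pi\sinh(2\pi\varepsilon)\,\phi(t)}{\cosh2\pi\varepsilon-\cos2\pi u},$$

$$\ln W(t)=\sum_kE_k(t)\to\sum_{i\in\mathbb Z}\Big[\ln\big((u-i)^2+\varepsilon^2\big)-2\int_{i-1/2}^{i+1/2}\ln|u-s|\,ds\Big].$$

To evaluate the last series, sum over $|i|\le p$. By the sine product, the logarithms add up to

$$4\ln p!+\ln\big(|\sin\pi(u+\mathrm i\varepsilon)|^2/\pi^2\big)+o(1).$$

By Stirling's formula, the subtracted terms add up to

$$4(p+\tfrac12)\big[\ln(p+\tfrac12)-1\big]+o(1)=4\ln p!-2\ln2\pi+o(1).$$

Thus $W(t)\to4|\sin\pi(u+\mathrm i\varepsilon)|^2=2(\cosh2\pi\varepsilon-\cos2\pi u)$. The product of the two limits does not depend on $u$. Hence $f_n(t)\to2\pi\sinh(2\pi\varepsilon)\phi(t)$ along the full sequence.

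By (A.7) and (A.8), $f_n\le C\|\phi\|_\infty$. Since $d_k\le y_k/\delta$, the cells with $y_k\le M$ have total length at most $CM$. Hence $f_n(t)\le C\|\phi\|_\infty M^2/t^2$ for $t\ge2M$. Dominated convergence completes the proof. $\square$

### Proof of Corollary 2.1

Positivity and stability follow from the constraints. Let $f_P$ be the approximants to $\phi_0$ from Theorem 2(b). Since $\int f_P\to\Gamma<1$, they are feasible for large $P$. Optimality and the bounds on $\bar C$ give $\|\alpha_*^\top q-\phi_0\|^2\le\theta\|f_P-\phi_0\|^2\to0$. $\square$

### Proof of Theorem 3

**(a)** The matrix expressing $q$ in terms of $h$ is triangular, with diagonal entries $x_j=\langle q_j,h_j\rangle$. Hence $x_j^2\ge\lambda_-$.

The non-negative polynomial $e^{t/2}q_j$ has degree $j$ and leading coefficient $x_j/j!>0$. It can be written as $A^2+tB^2$, with both terms of degree at most $j$ [3, Lemma 4]. By Laguerre orthogonality, monic polynomials $A$ of degree $n$ and $B$ of degree $n-1$ satisfy

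$$\int_0^\infty A^2e^{-t/2}dt\ge2^{2n+1}n!^2,\qquad\int_0^\infty tB^2e^{-t/2}dt\ge2^{2n}(n-1)!\,n!.$$

For both $j=2n$ and $j=2n-1$, it follows that $\int q_j\ge2x_j/w_n$. By (2.2), $(\int q_j)^2\ge\pi(2j+1)\lambda_-$.

On the other hand, $\int h_i=2$, so $\int q_j=\langle q_j,2\sum_{i<P}h_i\rangle$. Applying (A.1),

$$\pi P^2\lambda_-\le\sum_{j<P}\Big(\int q_j\Big)^2\le4P\lambda_+ .$$

**(b)** The functions are non-negative and $e^{t/2}q_j$ has degree exactly $j$, so they form a nested basis.

*Connection formulas.* Put $\sigma=-\frac18$ and $H_i=(-1)^iL_i^{(2\sigma)}(t)e^{-t/2}$. The Laguerre generating function gives

$$\sum_iH_iz^i=(1+z)^{1/4}\sum_ih_iz^i. \tag{A.13}$$

For $k\ge1$, define

$$S_k=\sum_{i<2k}(-1)^iH_i,\qquad Z_k=H_{2k-1}-\frac{S_k}{8k-1},\qquad\gamma_k'=(k+\sigma)\gamma_k .$$

The Laguerre differential equation and $\frac d{dy}L_n^{(\sigma)}(y)=-L_{n-1}^{(\sigma+1)}(y)$ imply

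$$\tfrac t2L_{n-1}^{(\sigma+1)}(t/2)^2=(n+\mathcal D)\big[L_n^{(\sigma)}(t/2)^2\big],\qquad\mathcal D=t\partial_t^2+(\sigma+1-\tfrac t2)\partial_t .$$

For $L_j=L_j^{(2\sigma)}$, the differential equation and the identities $tL_j'=jL_j-(j+2\sigma)L_{j-1}$ and $L_j'=-\sum_{i<j}L_i$ give

$$\mathcal DL_{2k}=-kL_{2k}-(k+\sigma)L_{2k-1}+\sigma\sum_{i<2k}L_i,$$

with $L_{-1}=0$. Lemma 1(d) therefore yields

$$\begin{aligned}
\gamma_nq_{2n}&=\sum_{k=0}^nw_{n-k}\gamma_kH_{2k},\\
\gamma_n'q_{2n-1}&=\sum_{k=0}^{n-1}(n-k)w_{n-k}\gamma_kH_{2k}+\sum_{k=1}^nw_{n-k}\gamma_k'Z_k .
\end{aligned} \tag{A.14}$$

Let $\sum_k\check w_kz^k=(1-z)^{1/2}$, so that $|\check w_k|\le C(k+1)^{-3/2}$. Using $\sum_kkw_kz^k=\frac z2(1-z)^{-3/2}$, we invert the convolutions:

$$\begin{aligned}
\gamma_kH_{2k}&=\sum_{n=0}^k\check w_{k-n}\gamma_nq_{2n},\\
\gamma_k'Z_k&=\sum_{n=1}^k\check w_{k-n}\gamma_n'q_{2n-1}-\frac12\sum_{n=0}^{k-1}w_{k-1-n}\gamma_nq_{2n}.
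\end{aligned} \tag{A.15}$$

*Coefficient bounds.* We have $\gamma_k\asymp(k+1)^{-3/8}$ and $\gamma_k'\asymp k^{5/8}$, and consecutive ratios in each sequence are $1+O(1/(k+1))$. Treating $n\ge k/2$ and $n<k/2$ separately gives, for $n\le k$,

$$\Big|\frac{\gamma_n}{\gamma_k}-1\Big|\le C\,\frac{k-n}{k+1}\Big(\frac{k+1}{n+1}\Big)^{3/8}, \tag{A.16}$$

and the same bound holds for $\gamma'$ when $n\ge1$. The same case split shows that, for $0\le n\le k<P$,

$$M_{kn}:=(k-n+1)^{-1/2}\Big(\frac{k+1}{n+1}\Big)^{3/8}\le C(k-n+1)^{-1/2}+C(k+1)^{-1/8}(n+1)^{-3/8}.$$

Bound the first term by its row and column sums and the second by its Frobenius norm. This gives $\|M\|\le C\sqrt P$ for the lower triangular matrix $M$. Moreover, row $k$ of $M$ has norm at most $C\sqrt{\ln(k+2)}$.

Now fix $f\in V_P$, and replace each of $h_i,H_i,S_k,Z_k,q_j$ by its inner product with $f$. All the identities are triangular, so we keep only the functions that lie in $V_P$. Since $\|h\|=\|f\|$, it suffices to prove

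$$c\|h\|\le\|q\|\le C\sqrt P\,\|h\|$$

for these scalar sequences.

*Upper bound.* By (A.13), $\|H\|\le2^{1/4}\|h\|$. Hardy's inequality for averages gives $\|Z\|\le C\|H\|$. After dividing (A.14) by $\gamma_n$ or $\gamma_n'$, every coefficient is at most $CM_{nk}$. Hence $\|q\|\le C\sqrt P\,\|h\|$.

*Lower bound.* Normalize $\|q\|=1$, and define $v$ by $\sum_i v_iz^i=(1-z^2)^{1/2}\sum_j q_jz^j$. By (A.15) and (A.16), both $H_{2k}-v_{2k}$ and $Z_k-v_{2k-1}$ are combinations of the $q_{2n}$ and $q_{2n-1}$ with coefficients of modulus at most $CM_{kn}/(k+1)$. By Cauchy–Schwarz,

$$|H_{2k}-v_{2k}|,\ \ |Z_k-v_{2k-1}|\le\frac{C\sqrt{\ln(k+2)}}{k+1}\le C(k+1)^{-4/5}. \tag{A.17}$$

The partial sums $\sum_{l\le k}v_{2l}=\sum_{n\le k}w_{k-n}q_{2n}$ have modulus at most $C\sqrt{\ln(k+2)}$, and the same holds for odd indices. Substituting $H_{2l-1}=Z_l+S_l/(8l-1)$ into the definition of $S_k$ and using (A.17), we get

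$$|S_k|\le Ck^{1/5}+\frac17\sum_{l=1}^k\frac{|S_l|}l .$$

Let $s=\max_kk^{-1/5}|S_k|$. Since $\sum_{l\le k}l^{-4/5}\le5k^{1/5}$, we have $s\le C+\frac57s$, so $s\le C$. Consequently,

$$|H_i-v_i|\le C(i+1)^{-4/5}\qquad(0\le i<P).$$

By (A.13), the $h_i$ are the first $P$ coefficients of

$$(1+z)^{1/4}(1-z)^{1/2}\sum_jq_jz^j+(1+z)^{-1/4}\sum_{i<P}(H_i-v_i)z^i .$$

The multiplier in the first term is bounded on the unit disk, so that term has coefficient norm at most $C$. The coefficients of the second term are bounded by

$$C\sum_{l\le i}(i-l+1)^{-3/4}(l+1)^{-4/5}\le C(i+1)^{-11/20},$$

which is square summable. Thus $\|h\|\le C$, and $\kappa(q)\le CP$. $\square$
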